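# The Number of Segmentations Selected Across Quantiles by the Minimum Description Length Principle

Claude

*Autonomous unpublished manuscript*

This article determines how many different segmentations of one dataset arise when a piecewise quantile regression is fitted by minimum description length at every quantile level in an interval. In the worst case the number is $n^{\Theta(\log n)}$, even for an increasing data sequence and a model with only an intercept. For data with a known number of breaks of small size $\delta$, common to all quantiles, it is of exact order $\log^2(1/\delta)$, although each estimated date has an error of order $\delta^{-2}$. Two generic levels select the same segmentation if their distance is much smaller than $1/\log^2(1/\delta)$, and they disagree on every break date if it is much larger. The results allow simultaneous variable selection and need no moments of the response.

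KEY WORDS: Break dates; Fluctuation theory; Parametric shortest paths; Quantile process; Solution path.

## 1. INTRODUCTION

A quantile regression (QR) is rarely fitted at one level only, since much of its value lies in comparing fits across levels $\tau$. For a single linear model, all fits can be traced by parametric programming (Koenker and d'Orey 1987), and Portnoy (1991) proved under regularity conditions that there are $O_P(n\log n)$ of them.

QR models with structural breaks have been studied mostly at a fixed level, or under the constraint that several levels share their break dates. Oka and Qu (2011) derived the limit law of the estimated dates, whose error is of order $\delta^{-2}$ for breaks of small size $\delta$. Aue et al. (2014) selected breaks and predictors together by the minimum description length (MDL) principle, and Aue et al. (2017) treated quantile autoregressions. Later contributions cover multiscale segmentation (Jula Vanegas, Behr, and Munk 2022; Liu and Li 2024) and total variation penalties (Ghoshal and Chatterjee 2026).

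Aue et al. (2014) ran their procedure separately at the three quartiles and obtained the same dates at all three in both of their break point applications. This suggests a question that does not appear to have been raised: how many different segmentations would be found if every level were tried? The answer measures how many competing accounts of the data a scan over quantiles can produce. It also shows whether disagreement between quantiles is informative.

Two other lines of research are relevant. One concerns solution paths. Varying the penalty per break produces at most $n$ segmentations, up to ties (see Haynes, Eckley, and Fearnhead 2017). General parametric shortest path problems can have $n^{\Theta(\log n)}$ solutions (Gusfield 1980; Carstensen 1983), even on grids (Gajjar and Radhakrishnan 2019). The other line concerns random walks. The convex hull of an $n$-step walk in a fixed dimension $d$ has of order $(\log n)^{d-1}$ vertices on average (Kabluchko, Vysotsky, and Zaporozhets 2017). Estimated break dates are also extreme points of a random walk, but its steps are functions of $\tau$, so that no fixed dimension is available.

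The present article answers the question for arbitrary and for random data. For arbitrary data, every parametric shortest path problem on a grid is shown to be the segmentation problem of a slightly perturbed straight line. For random data, upper and lower bounds of order $\log^2(1/\delta)$ are proved for the MDL estimator itself.

Section 2 defines the segmentation path. Section 3 treats the worst case, Section 4 gives the large-sample results, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. THE SEGMENTATION PATH

Let $(X_t',y_t)$, $t=1,\ldots,n$, be observed, where $X_t\in\mathbb R^{p+1}$ has first entry one and $p$ is fixed. A segmentation $\mathcal K=(k_1,\ldots,k_m)$ has segment lengths $n_\ell=k_\ell-k_{\ell-1}\ge1$, with $k_0=0$ and $k_{m+1}=n$. Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The criterion of Aue et al. (2014, eq. 11) is

$$
\begin{aligned}
\mathrm{MDL}(\mathcal K|\tau)={}&\log_2m+(m+1)\log_2n\\
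&+\sum_{\ell=1}^{m+1}\min\Big\{s_\ell\log_2(p+1)+\frac{s_\ell}{2}\log_2n_\ell+\sum_{t=k_{\ell-1}+1}^{k_\ell}\rho_\tau(y_t-X_t'\theta_\ell)\Big\}.
\end{aligned}\tag{1}
$$

Each minimum is over nonempty sets of predictors, of size $s_\ell$, and vectors $\theta_\ell$ supported on them. The term $\log_2m$ is read as zero if $m=0$. All results below hold with the same proofs if every predictor is always included.

*Definition 1.* Let $\hat{\mathcal K}(\tau)$ minimize (1), with ties broken by a fixed ordering of the segmentations. The map $\tau\mapsto\hat{\mathcal K}(\tau)$ is the *segmentation path*. Its size on an interval $T\subset(0,1)$ is
$$N_n(T)=\#\{\hat{\mathcal K}(\tau):\tau\in T\}.$$

Only changes in the breaks are counted. Changes in the coefficients or the selected predictors are not.

## 3. WORST-CASE RESULTS

For fixed $p$, an unsegmented QR path has polynomially many pieces, and (1) can be minimized at any one level in polynomial time by dynamic programming. The segmentation path can nevertheless be superpolynomial.

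*Theorem 1 (Worst case).* Let (1) be minimized over all segmentations.

(a) There is $C=C(p)$ such that $N_n((0,1))\le n^{\log_2n+C}$ for every dataset.

(b) There is $c>0$ with the following property. Let $p=0$ and let $T$ contain $1/2$ in its interior. For $n=12r^2$ and every sufficiently large integer $r$, there are data $y_1<\cdots<y_n$ with $N_n(T)\ge n^{c\log n}$.

Hence no algorithm can always list the path in polynomial time. The segments in part (b) have lengths of order $\sqrt n$, so the conclusion is unaffected by the minimum length of 10 that Aue et al. (2014) impose in practice.

## 4. LARGE-SAMPLE RESULTS

### 4.1 Number of Selected Segmentations

Fix a compact interval $T\subset(0,1)$ of positive length. Suppose there are $m\ge1$ true breaks $k_\ell^0=\lfloor\lambda_\ell^0n\rfloor$, where $\lambda_0^0=0$, $\lambda_{m+1}^0=1$, and $\lambda_\ell^0-\lambda_{\ell-1}^0>3\epsilon>0$. As in the theory of Aue et al. (2014), $m$ is taken to be known, and (1) is minimized subject to $n_\ell\ge\epsilon n$.

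*Assumption 1.*

(a) The observations are independent, and identically distributed within each true segment. The $X_t$ are bounded and have a common law not depending on $n$, with $E[X_tX_t']$ positive definite.

(b) For $\tau\in T$, the conditional $\tau$th quantile on segment $\ell$ is $X_t'\theta_\ell^0(\tau)$, where $\theta_\ell^0(\tau)=\theta(\tau)+\delta_n\gamma_\ell(\tau)$. The functions $\theta$ and $\gamma_\ell$ are fixed and Lipschitz, and $\Delta_\ell=\gamma_{\ell+1}-\gamma_\ell$ has no zero in $T$.

(c) The conditional densities of $y_t$ given $X_t$ are uniformly bounded, uniformly Lipschitz, and uniformly bounded away from zero at the quantiles in (b).

(d) $\delta_n\to0$ and $\delta_n\ge n^{-\kappa}$ for some $\kappa\in(0,1/2)$.

(e) For each $\ell$, either $X_t'\Delta_\ell(\tau)$ has a continuous distribution for every $\tau\in T$, or only the intercept component of $\Delta_\ell$ is nonzero.

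Parts (b) and (c) permit heteroscedasticity and Cauchy tails. Part (d) reaches almost to the detection boundary $n^{-1/2}$. Part (e) excludes persistent ties between dates and is not needed for the upper bound below.

Write $L_n=\log(1/\delta_n)$, and let $D_{\ell,n}=\#\{\hat k_\ell(\tau):\tau\in T\}$ be the number of dates assigned to the $\ell$th break.

*Theorem 2 (Squared logarithm law).* Under Assumption 1 there are constants $0<c<C<\infty$ such that, for every $\ell$ and all large $n$,
$$cL_n^2\le E[D_{\ell,n}]\le E[N_n(T)]\le CL_n^2.$$
Moreover, for every $x>0$,
$$\liminf_{n\to\infty}P\big(L_n^2/x\le D_{\ell,n}\le N_n(T)\le xL_n^2\big)\ge1-C/x.$$

For $\delta_n=n^{-\kappa}$, about $n^{2\kappa}$ dates lie within the estimation error of each break. The whole continuum of quantile levels selects only of order $\log^2n$ of them. The order stays the same when the $m$ breaks are counted jointly.

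### 4.2 Agreement Between Quantile Levels

Call $\tau\in T$ *generic* if it is irrational, or if the first alternative in (e) holds for all $\ell$.

*Theorem 3 (Resolution).* Let Assumption 1 hold. Let $\tau$ be generic, and let $\tau_n\in T$ converge to a generic level, possibly $\tau$.

(a) If $|\tau_n-\tau|L_n^2\to0$, then $P(\hat{\mathcal K}(\tau_n)=\hat{\mathcal K}(\tau))\to1$.

(b) If $|\tau_n-\tau|L_n^2\to\infty$, then $P(\hat k_\ell(\tau_n)=\hat k_\ell(\tau))\to0$ for every $\ell$.

In particular, finitely many fixed generic levels give pairwise different dates with probability tending to one, although the true dates coincide.

The square has a simple explanation. A change of $h$ in the level reverses the comparison of two candidate dates with probability of order $\sqrt h$. This can happen at each of about $L_n$ dyadic distances between $1$ and $\delta_n^{-2}$. The estimate therefore starts to move when $L_n\sqrt h$ is of order one.

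## 5. CONCLUSIONS

The MDL segmentation path has $n^{\Theta(\log n)}$ members in the worst case, and of order $\log^2(1/\delta)$ members under a piecewise model with small common breaks. Different dates at different quantiles are thus to be expected. By themselves, they are not evidence that the quantiles changed at different times.

The constants in Theorem 2 are not matched, and convergence of $N_n(T)/L_n^2$ is left open. Extensions to dependent data and to an estimated number of breaks also remain to be made.

## APPENDIX: PROOFS

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### A.1 Proofs of Section 3

*Proof of Theorem 1(a).* The argument is the halving method of Gusfield (1980). For a given segment and predictor set, some optimal fit is determined by interpolating at most $p+1$ observations. The cost of a segment is therefore the minimum of at most $n^C$ affine functions of $\tau$.

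The sum or minimum of concave piecewise linear functions has at most as many pieces as those functions have together. Let $P_i$ be the largest number of pieces in the optimal cost of cutting an interval into a prescribed number, at most $2^i$, of segments. Minimizing over the middle break gives $P_i\le2nP_{i-1}$. Hence $M(\tau)=\min_{\mathcal K}\mathrm{MDL}(\mathcal K|\tau)$ has at most $n^{\log_2n+C}$ pieces.

On the interior of a piece, $\mathrm{MDL}(\mathcal K|\cdot)-M$ is concave and nonnegative, so it vanishes everywhere or nowhere. Thus $\hat{\mathcal K}$ is constant there, and the bound follows. $\square$

For part (b), let $p=0$, $q=6r$, and $n=2rq$. Call a segmentation *balanced* if it has $r$ segments of length $q-1$ and $r$ of length $q+1$, in any order.

*Lemma 1.* For large $r$ there is $\sigma>0$ such that, for $y_t=8\sigma t$, the minimizers of $\mathrm{MDL}(\cdot|1/2)$ are exactly the balanced segmentations.

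*Proof.* Let $\lambda(u)$ be the affine function equal to $\frac12\log_2u$ at $u=q\pm1$, and set $\sigma q^2=\log_2n+\lambda(0)$. Since $\lambda(0)=\frac12\log_2q-O(1)$, one has $\sigma q^2\ge\log_2n$.

A segment of length $u=q+z$ has loss $\sigma\{u^2-I(u\text{ odd})\}$. With its penalty $\log_2n+\frac12\log_2u$, its cost is a fixed multiple of $u$ plus
$$\psi(u)=\sigma\{z^2-I(z\text{ odd})\}+\tfrac12\log_2u-\lambda(u).$$
Up to a constant, the criterion is therefore $\log_2m+\sum_\ell\psi(n_\ell)$.

Here $\psi(q\pm1)=0$, and $\psi(q)>0$ by concavity of the logarithm. Let $|z|\ge2$. The difference $\lambda(u)-\frac12\log_2u$ is at most $Cz^2/q^2$ if $u\ge q/100$, and at most $\frac12\log_2q$ otherwise. In both cases it is at most $0.6\sigma z^2$ for large $r$. As $z^2-I(z\text{ odd})\ge8z^2/9$, it follows that $\psi(u)\ge\sigma z^2/4$. Thus $\psi$ is nonnegative, vanishes only at $q\pm1$, and satisfies $\psi(u)\ge\sigma(z^2-1)/4$ for all $u$.

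This settles all competitors with at least $2r$ segments. With $\nu<2r$ segments, the Cauchy–Schwarz inequality gives
$$\sum_\ell\psi(n_\ell)\ge\frac\sigma4\Big\{\frac{(2r-\nu)^2q^2}{\nu}-\nu\Big\}\ge\frac{2r-\nu}{8\nu}\log_2n.$$
The saving in $\log_2m$ is at most $3(2r-\nu)/\nu$, which is smaller for large $n$. $\square$

Let $\mathcal G_r$ be the grid $\{0,\ldots,r\}^2$ with edges directed rightward and upward. Identify the vertex $(i,j)$ with the time $(i+j)q+j-i$. Paths from $(0,0)$ to $(r,r)$ then correspond bijectively to balanced segmentations.

*Lemma 2.* For large $r$ there is $h_r>0$ with the following property. For any real numbers $a_e,b_e$ attached to the edges of $\mathcal G_r$, there are increasing data such that, whenever $|\tau-\frac12|\le h_r$, the minimizers of (1) are exactly the shortest paths for the weights $a_e+(\tau-\frac12)b_e$.

*Proof.* Take $y_t=8\sigma t+\eta(Y_t-Y_{t-1})$, with $Y_0,\ldots,Y_n$ to be chosen. By Lemma 1 and continuity, there is $h_r<1/(2q+2)$ such that, for $\eta=0$, the balanced segmentations beat all others by a positive margin on $|\tau-\frac12|\le h_r$. Once $Y$ is fixed, this persists for small $\eta>0$, and the data remain increasing.

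On the segment given by an edge $e$ from time $k$ to time $k'$, the fitted quantile is the observation with index $c_e=(k+k'+1)/2$. The perturbation changes the loss of this segment by $\eta$ times
$$\tfrac12(Y_k+Y_{k'}-Y_{c_e}-Y_{c_e-1})+(\tau-\tfrac12)\{Y_{k'}-Y_k-(k'-k)(Y_{c_e}-Y_{c_e-1})\}.\tag{A.1}$$

Vertices on the diagonal $i+j=d$ have times of equal parity in $dq+[-r,r]$. The edges leaving time $k$ have $c_e=k+q/2$ or $k+q/2+1$. Consequently the $c_e$ are all distinct. Also, $c_e-1$ and $c_e$ lie in $dq+[2r-1,4r+1]$ and so are not vertex times.

First choose $Y$ away from the vertex times so that
$$-(k'-k)(Y_{c_e}-Y_{c_e-1})=b_e\quad\text{for all }e.$$
The edges between two consecutive diagonals form an undirected path, so the equations
$$A(k)+B(k')=a_e+\tfrac12(Y_{c_e}+Y_{c_e-1})$$
can be solved successively along it. Put $Y_k=A(k)+B(k)$ at every vertex time other than $0$ and $n$, and put $Y_0=Y_n=0$.

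Along any path, the terms $Y_{k'}-Y_k$ telescope. The sum of (A.1) is then $\sum_e\{a_e+(\tau-\frac12)b_e\}$ plus a constant independent of the path. The unperturbed criterion is the same for all balanced segmentations, which proves the lemma. $\square$

*Proof of Theorem 1(b).* Gajjar and Radhakrishnan (2019, Theorem 1 and the grid version in sec. 1.1) showed that $\mathcal G_r$ admits edge weights, affine in a real parameter, for which the shortest path cost has at least $r^{c\log r}$ linear pieces. After an affine change of parameter, every piece meets the interior of $T\cap[\frac12-h_r,\frac12+h_r]$. Different pieces have different shortest paths, so Lemma 2 gives the result. $\square$

### A.2 Proofs of Section 4.1

All statements are for large $n$. Write $\delta=\delta_n$, $L=L_n$, $w=\lfloor\epsilon n\rfloor$, and $\zeta=\delta^{1/2-\kappa}$. Then $\delta\le\zeta$, $\zeta L^2\to0$, and $n\delta^2\zeta^2/\log n\to\infty$. Repeated use is made of
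$$\rho_\tau(y-u)-\rho_\tau(y-u_0)=\int_{u_0}^u\{I(y\le x)-\tau\}\,dx.\tag{A.2}$$

*Lemma 3.* On an event $\Omega_n$ of probability at least $1-n^{-m}$, for all $\tau\in T$ and all $\ell$,
$$|\hat k_\ell(\tau)-k_\ell^0|\le w,\qquad\|\hat\theta_\ell(\tau)-\theta_\ell^0(\tau)\|\le\delta\zeta.$$

*Proof.* Let $\theta_{(t)}(\tau)$ be the true parameter at time $t$. For a time interval $J$, set
$$g_t=\rho_\tau(y_t-X_t'\vartheta)-\rho_\tau(y_t-X_t'\theta_{(t)}(\tau)),\qquad Q_J=\sum_{t\in J}\|\vartheta-\theta_{(t)}(\tau)\|^2.$$
By (A.2), there is a fixed $R>0$ such that the following hold on the ball $\|\vartheta-\theta(\tau)\|\le R$. The mean $E[g_t]$ lies between two positive multiples of $\|\vartheta-\theta_{(t)}(\tau)\|^2$. Further, $|g_t|\le C\|\vartheta-\theta_{(t)}(\tau)\|$, and $g_t$ is Lipschitz in $(\tau,\vartheta)$ with a nonrandom constant.

Apply Hoeffding's inequality, with a union bound over all $J$ and an $n^{-2}$-net of values $(\tau,\vartheta)$. With probability at least $1-n^{-m}$, one obtains $|\sum_J(g_t-E[g_t])|\le C(Q_J\log n)^{1/2}+1$ uniformly on the balls. Hence
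$$cQ_J-C\log n\le\sum_{t\in J}g_t\le CQ_J+C\log n.$$
If $|J|\ge\epsilon n$, the sum is $o(n)$ at the center of the ball and at least $cn$ on its boundary. By convexity it is at least $cn$ outside the ball.

All penalties are $O(\log n)$. Comparison with the true segmentation and parameters therefore shows that every $\hat\theta_\ell(\tau)$ lies in the ball, and that $Q_J\le C\log n$ on every estimated segment.

If no estimated break were within $w$ of $k_\ell^0$, one estimated segment would have $Q_J\ge cw\delta^2$, a contradiction. The $m$ windows $[k_\ell^0-w,k_\ell^0+w]$ are disjoint, so the $\ell$th contains $\hat k_\ell(\tau)$. The $\ell$th true and estimated segments then share at least $\epsilon n$ observations, which gives $\|\hat\theta_\ell-\theta_\ell^0\|^2\le C\log n/n$. $\square$

The estimates can now be expressed through random walks. For a compact interval $\mathcal I\subset T$, possibly a point, let
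$$V_{\mathcal I}=\{v=(\tau,a,b,z):\tau\in\mathcal I,\ \|a\|,\|b\|,|z|\le\zeta\}.$$
For the $\ell$th break define
$$\xi_t(v)=\pm\Big[\frac{\rho_\tau(y_t-X_t'\{\theta_\ell^0(\tau)+\delta a\})-\rho_\tau(y_t-X_t'\{\theta_{\ell+1}^0(\tau)+\delta b\})}{\delta}+\delta z\Big],$$
with the plus sign for $t>k_\ell^0$ and the minus sign for $t\le k_\ell^0$. Summing outward from the break gives walks $S_{\ell,j}^\pm(v)$, $0\le j\le w$, started at zero. These $2m$ walks are independent, and each has iid steps. Let $\mathcal A_\ell^\pm(\mathcal I)$ be the set of indices that minimize $j\mapsto S_{\ell,j}^\pm(v)$ for at least one $v\in V_{\mathcal I}$.

On $\Omega_n$, move $k_\ell$ within its window while holding all other estimates fixed. Every such move respects the spacing constraint. The penalty is concave in $k_\ell$, so $\hat k_\ell(\tau)$ remains a minimizer when the penalty is replaced by its tangent at $\hat k_\ell(\tau)$. The slope of this tangent is at most $C/n\le\delta^2\zeta$ in absolute value.

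Thus, for some $v\in V_{\{\tau\}}$, the offset $\hat k_\ell(\tau)-k_\ell^0$ minimizes the two-sided walk taking the value $S_{\ell,j}^\pm(v)$ at $\pm j$. In particular, on $\Omega_n$ and for $\tau\in\mathcal I$,
$$\pm\{\hat k_\ell(\tau)-k_\ell^0\}\in\mathcal A_\ell^\pm(\mathcal I)\quad\text{whenever the left side is nonnegative.}\tag{A.3}$$

The next lemma is a tool from fluctuation theory. Part (a) combines Spitzer's lemma with a geometric count in the spirit of Kabluchko, Vysotsky, and Zaporozhets (2017). Part (b) uses the word factorization method of Foata and Schützenberger (1971).

*Lemma 4.* Let $S_j(v)$, $0\le j\le w$, have iid steps that are continuous functions on a compact set $V$. Let $\mathcal A$ be the set of indices minimizing the walk for some $v\in V$, and let $j^*(v)$ be the smallest minimizer at $v$.

(a) With $\alpha_j=P(\min_VS_j\le0\le\max_VS_j)$,
$$E|\mathcal A|\le\exp\Big(\sum_{j=1}^w\alpha_j/j\Big).$$

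(b) With $\beta_j$ the probability that exactly one of $S_j(v)$ and $S_j(v')$ is negative,
$$P(j^*(v)=j^*(v'))\le\exp\Big(1-\sum_{j=1}^w\beta_j/j\Big).$$

*Proof.* For a nonnegative sequence $a$, let $q_k(a)$ be the average, over permutations of $k$ elements, of the product of $a_j$ over the cycle lengths $j$. Then $\sum_kq_k(a)x^k=\exp(\sum_ja_jx^j/j)$, which implies
$$
\begin{gathered}
\sum_{k=0}^wq_k(a)q_{w-k}(a')=q_w(a+a'),\qquad wq_w(a)=\sum_{j=1}^wa_jq_{w-j}(a),\\
\sum_{k=0}^wq_k(a)\le\exp\Big(\sum_{j=1}^wa_j/j\Big).
\end{gathered}\tag{A.4}
$$

(a) Two classical facts are used.

- For real $x_1,\ldots,x_k$, the number of orderings with all partial sums nonnegative equals the number of permutations with all cycle sums nonnegative (Spitzer 1956, Theorem 2.2).
- If two finite families of compact convex polytopes have the same sum of indicator functions, they have the same number of nonempty members. This is the linearity of the Euler characteristic (Klain and Rota 1997, chap. 5).

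Fix the steps $\xi_1,\ldots,\xi_k$. Call an ordering feasible if all its partial sums are nonnegative at some common $v$. Choose one such $v$ for each feasible ordering, obtaining a finite set $V_0$. For a probability vector $\omega$ on $V_0$, put $x_i=\sum_v\omega_v\xi_i(v)$.

Each condition in Spitzer's identity defines a polytope of vectors $\omega$, and the two families have equal sums of indicators. The number of feasible orderings is therefore at most the number of permutations whose cycle polytope is nonempty. In such a permutation, every cycle sum has a nonnegative maximum over $V$. Taking expectations gives
$$P(\text{for some }v,\ S_1(v),\ldots,S_k(v)\ge0)\le q_k(\alpha^+),\qquad\alpha_j^+=P(\max\nolimits_VS_j\ge0).$$
The same holds with signs reversed and $\alpha_j^-=P(\min_VS_j\le0)$.

Apply these bounds to the reversed steps before $k$ and to the independent steps after $k$. This gives $P(k\in\mathcal A)\le q_k(\alpha^-)q_{w-k}(\alpha^+)$. Since $\alpha^++\alpha^-=1+\alpha$ and $q_k(1)=1$, (A.4) yields $E|\mathcal A|\le q_w(1+\alpha)=\sum_{k\le w}q_k(\alpha)$, and (a) follows.

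(b) Let $\Gamma\subset\mathbb R^2$ be closed under addition, and fix $x_1,\ldots,x_k\in\mathbb R^2$. Call a word of distinct indices *good* if every nonempty prefix has its sum in $\Gamma$. Call a good word *prime* if it is not a concatenation of two nonempty good words. Concatenations of good words are good.

Factor each good ordering of $1,\ldots,k$ into primes. Cut it before every prime that contains an index smaller than all indices in the earlier primes, and close each piece into a cycle. The result is a permutation with all cycle sums in $\Gamma$.

This map is injective. A rotation of a cycle that starts at the beginning of a prime is good. A rotation that starts inside a prime is not, since otherwise both parts of that prime would be good. The cycles therefore determine the primes. Each piece begins with the prime containing its smallest index, and the pieces occur in decreasing order of these indices, so the ordering is recovered.

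Taking expectations, a planar walk stays in $\Gamma$ for $k$ steps with probability at most $q_k(a)$, where $a_j$ is its probability of being in $\Gamma$ at time $j$. Use this for $(S_j(v),S_j(v'))$, with $\Gamma=(-\infty,0)^2$ for the reversed steps before a common minimizer and $\Gamma=[0,\infty)^2$ after it. The two sequences $a$ add up to $1-\beta$. By (A.4),
$$P(j^*(v)=j^*(v'))\le q_w(1-\beta)\le\frac1w\sum_{k<w}q_k(1-\beta)\le\frac1w\exp\Big(\sum_{j=1}^w\frac{1-\beta_j}{j}\Big).$$
Since $\sum_{j\le w}1/j\le1+\log w$, the proof is complete. $\square$

In Lemmas 5–7, one of the $2m$ walks is fixed and its steps are relabeled $t=1,\ldots,w$. Let $F$, $f$, and $\vartheta(\tau)$ be the conditional distribution function, density, and true parameter of its observations. Put $d(\tau)=\mp\Delta_\ell(\tau)$. By (A.2),
$$\xi_t(v)=X_t'\{d(\tau)\pm(a-b)\}\{\chi_t(v)-\tau\}\pm\delta z.\tag{A.5}$$
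Here $\chi_t(v)$ is the average of $I(y_t\le X_t'u)$ over the line segment of vectors $u$ joining $\theta_\ell^0(\tau)+\delta a$ and $\theta_{\ell+1}^0(\tau)+\delta b$.

This segment lies within $C\delta$ of $\vartheta(\tau)$, and its midpoint is $\vartheta(\tau)+\delta d(\tau)/2+O(\delta\zeta)$. Assumption 1(c) gives, uniformly,
$$E[\xi_t(v)]=\delta\mu(\tau)+O(\delta\zeta),\qquad\mu(\tau)=\tfrac12E\big[f(X_t'\vartheta(\tau)|X_t)\{X_t'd(\tau)\}^2\big].\tag{A.6}$$
The function $\mu$ is Lipschitz and satisfies $c\le\mu\le C$, uniformly in $n$.

The variable $U_t=F(y_t|X_t)$ is uniform and independent of $X_t$. Define
$$S_j^\circ(\tau)=\sum_{t\le j}X_t'd(\tau)\{I(U_t\le\tau)-\tau\},$$
whose law does not depend on $n$.

*Lemma 5.* Let $\mathcal I$ have length $h$, put $\varrho=(h+\zeta)^{1/2}$, and define $\alpha_j$ with $V=V_{\mathcal I}$. If $\varrho$ is below a sufficiently small constant, then for every $J\ge1$,
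$$\sum_{j=J}^w\frac{\alpha_j}{j}\le C\Big\{J^{-1/2}+\varrho\log\frac1{\delta\varrho}\Big\}.$$

*Proof.* Fix $\tau_0\in\mathcal I$ and $v_0=(\tau_0,0,0,0)$. Let $E_t=\{\operatorname{dist}(U_t,\mathcal I)\le C_0\delta\}$, so that $P(E_t)\le C\varrho^2$. If $C_0$ is large enough, then $\chi_t(v)=I(U_t\le\tau_0)$ for all $v\in V_{\mathcal I}$ outside $E_t$.

Split the first term of (A.5) as $W_t+G_t(v)+H_t(v)$. Here $G_t(v)$ is that term multiplied by $I(E_t)$, and
$$W_t=X_t'd(\tau_0)\{I(U_t\le\tau_0)-\tau_0\}I(E_t^c).$$
The remainder $H_t(v)$ is a linear combination of the coordinates of $X_tI(E_t^c)$ and $X_tI(U_t\le\tau_0)I(E_t^c)$, with nonrandom coefficients of order $\varrho^2$. Let bars denote centered partial sums, and let $\|\cdot\|_V$ be the supremum over $V_{\mathcal I}$. Then
$$E\|\bar H_j\|_V^2\le Cj\varrho^4,\qquad E\|\bar G_j\|_V\le C\varrho\sqrt j.\tag{A.7}$$

For the second bound, note that $G_t(v)$ is a signed mixture, of bounded total weight, of the coordinates of $X_tI(E_t)$ and $X_tI(y_t\le X_t'u)I(E_t)$, $u\in\mathbb R^{p+1}$. These form VC-subgraph classes of bounded index with envelope $CI(E_t)$. For such a class, the expected supremum of the centered sum is at most $C\sqrt j$ times the $L^2$ norm of the envelope (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

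By (A.6), $E[S_j(v)]\ge cj\delta$ for all $v$. Markov's inequality and (A.7) give
$$\alpha_j\le C/(\delta\sqrt j).\tag{A.8}$$

For a second bound, observe that the event defining $\alpha_j$ implies
$$|jE[\xi_1(v_0)]+\bar W_j|\le Cj\delta\varrho^2+\|\bar G_j\|_V+\|\bar H_j\|_V.$$
Except with probability $C\varrho^2$, one has $\|\bar H_j\|_V\le\varrho\sqrt j$, and at most half of $E_1,\ldots,E_j$ occur.

Condition on which $E_t$ occur and on the observations for which they do. This fixes $\bar G_j$. When at most half occur, $\sum_{t\le j}W_t$ is conditionally a sum of at least $j/2$ bounded iid variables. Their variance is bounded below because $P(E_t)$ is small. By the Berry–Esseen theorem, this sum falls in a given interval of length $x$ with probability at most $C(x+1)/\sqrt j$. Taking expectations and using (A.7),
$$\alpha_j\le C(\varrho+j^{-1/2}+\delta\varrho^2\sqrt j).\tag{A.9}$$
The lemma follows by using (A.9) for $j\le(\delta\varrho)^{-2}$ and (A.8) for larger $j$. $\square$

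*Lemma 6.* If the endpoints of $\mathcal I_n$ converge to a generic level $\tau$ and its length is $o(L^{-2})$, then $P(|\mathcal A(\mathcal I_n)|=1)\to1$.

*Proof.* For fixed $j$, (A.5) shows that $\sup_{v\in V_{\mathcal I_n}}|S_j(v)-S_j^\circ(\tau)|\to0$ in probability. Moreover, $P(S_j^\circ(\tau)=0)=0$. Under the first alternative in (e), this follows by conditioning on the $U_t$. Under the second, it holds because $j\tau$ is not an integer.

Hence $\alpha_j\to0$ for each $j$, and Lemma 5 gives $\sum_j\alpha_j/j\to0$. By Lemma 4(a), $E|\mathcal A(\mathcal I_n)|\to1$. The set is never empty, so the claim follows. $\square$

Write $j^*(\tau)$ for $j^*((\tau,0,0,0))$.

*Lemma 7.* Uniformly in $\tau,\tau'\in T$,
$$P(j^*(\tau)=j^*(\tau'))\le C\exp(-cL|\tau-\tau'|^{1/2}).$$

*Proof.* It suffices to treat $h=\tau'-\tau\ge L^{-2}$. Let $L^{10}\le j\le\delta^{-1/2}$. By (A.5), the two walks at time $j$ equal $(S_j^\circ(\tau),S_j^\circ(\tau'))$ except with probability $Cj\delta\le C\delta^{1/2}$.

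The steps of the latter pair are centered and bounded, with variances bounded below. Since $U_t$ and $X_t$ are independent, their correlation $r$ satisfies
$$r^2\le\frac{\tau(1-\tau')}{\tau'(1-\tau)}\le1-h.$$
A centered normal pair with this correlation has opposite signs with probability $\arccos(r)/\pi\ge\sqrt h/\pi$.

The normal approximation error for convex sets is at most $Cj^{-1/2}$ times the third absolute moment of the standardized step (Bentkus 2003). Here this is at most $Ch^{-3/2}j^{-1/2}\le CL^{-2}$. Both errors are $o(\sqrt h)$, so $\beta_j\ge c\sqrt h$ throughout the stated range of $j$. The sum of $1/j$ over that range is at least $L/3$, and Lemma 4(b) applies. $\square$

*Proof of Theorem 2.* Cover $T$ by $\lceil L^2\rceil$ intervals $\mathcal I\subset T$ of length at most $L^{-2}$. For each of them $\varrho\le2/L$, so Lemmas 4(a) and 5 give $E|\mathcal A_\ell^\pm(\mathcal I)|\le C$. By (A.3), on $\Omega_n$,
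$$N_n(T)\le\sum_{\mathcal I}\prod_{\ell=1}^m\big(|\mathcal A_\ell^+(\mathcal I)|+|\mathcal A_\ell^-(\mathcal I)|\big).$$
The factors are independent, and $N_n(T)\le n^m$ always. Hence $E[N_n(T)]\le CL^2$.

For the lower bound, fix $\ell$ and let $R_n$ be the set of $\tau\in T$ for which both $\mathcal A_\ell^\pm(\{\tau\})$ are singletons. Almost every level is generic. By Lemma 6 and dominated convergence, the Lebesgue measure $|R_n|$ tends to $|T|$ in probability.

Let $Z_n$ be the measure of the set of $(\tau,\tau')\in T^2$ such that $j^*(\tau)=j^*(\tau')$ for at least one of the two walks at the $\ell$th break. By Lemma 7,
$$E[Z_n]\le C\int_0^\infty e^{-cL\sqrt h}\,dh\le CL^{-2}.$$
On $\Omega_n$, (A.3) shows that any two levels in $R_n$ with the same $\hat k_\ell$ form such a pair. The values of $\hat k_\ell$ partition $R_n$ into at most $D_{\ell,n}$ sets, so the Cauchy–Schwarz inequality gives $|R_n|^2\le D_{\ell,n}Z_n$. Therefore
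$$P(D_{\ell,n}<L^2/x)\le P\Big(Z_n\ge\frac{x|T|^2}{4L^2}\Big)+o(1)\le\frac Cx+o(1).$$
A large fixed $x$ yields $E[D_{\ell,n}]\ge cL^2$. Markov's inequality for $N_n(T)$ completes the probability statement. $\square$

### A.3 Proofs of Section 4.2

*Proof of Theorem 3.* (a) Let $\mathcal I$ have endpoints $\tau$ and $\tau_n$, put $v_0=(\tau,0,0,0)$, and fix $\ell$. Let $j_\pm$ be the smallest minimizers of the two walks at $v_0$. By Lemma 6, $\mathcal A_\ell^\pm(\mathcal I)=\{j_\pm\}$ with probability tending to one. In view of the two-sided representation preceding (A.3), it remains to show that
$$\Phi(v)=\delta\{S_{\ell,j_+}^+(v)-S_{\ell,j_-}^-(v)\}$$
has one strict sign on $V_{\mathcal I}$ with probability tending to one.

The steps at $v_0$ are bounded, have means between $c\delta$ and $C\delta$, and have variances converging to a positive limit. The Hájek–Rényi inequality gives $j_\pm=O_P(\delta^{-2})$. Since $w\delta^2\to\infty$, Donsker's theorem shows that every subsequence has a further subsequence along which $\Phi(v_0)$ converges in law. The limit is the difference of the minima of two independent Brownian motions with positive drift, and it has no atom at zero.

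In the notation of Lemma 5,
$$\sup_{v\in V_{\mathcal I}}|S_j(v)-S_j(v_0)|\le Cj\delta\varrho^2+2\|\bar G_j\|_V+2\|\bar H_j\|_V.$$
The last two terms are submartingales in $j$. For fixed $K$, Doob's inequality and (A.7) show that the maximum of the right side over $j\le K\delta^{-2}$ is $O_P(\varrho/\delta)$. Thus $\sup_v|\Phi(v)-\Phi(v_0)|\to0$ in probability, which proves (a).

(b) By Lemma 6, the sets $\mathcal A_\ell^\pm(\{\tau\})$ and $\mathcal A_\ell^\pm(\{\tau_n\})$ are singletons with probability tending to one. Then (A.3) and Lemma 7 give
$$P(\hat k_\ell(\tau_n)=\hat k_\ell(\tau))\le C\exp(-cL|\tau_n-\tau|^{1/2})+o(1)\to0.\qquad\square$$
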